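# A Strongly Polynomial Reduction from Submodular Constraints to Networks for Arbitrary Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that minimizing a convex function over a base polyhedron reduces, exactly and in strongly polynomial time, to minimizing the same function under network constraints. Let $f$ be a real-valued submodular function on all subsets of an $n$-element set, given by an evaluation oracle, and let $F$ be any quasiconvex function. Suppose an oracle returns the exact infimum of $F$ over any *network polytope*, a translate of the set of flow boundaries of a capacitated network on $n$ nodes. We find a network polytope inside the base polyhedron on which $F$ has the same infimum as on the whole polyhedron. The number of oracle calls and arithmetic operations is polynomial in $n$ alone. The function $F$ need not be separable, polyhedral, or continuous, and Lagrange multipliers need not exist. For example, exact semidefinite feasibility with submodular constraints reduces to ordinary semidefinite feasibility.

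If the network solver returns node prices, $O(n^{11}\log n)$ calls suffice. This second version applies to monotone variational inequalities that have a solution. It also accepts inexact solvers whose prices certify their error, and does not increase that error.

## 1 Introduction

In the submodular flow problem of Edmonds and Giles [9], the boundary of a flow must lie in the base polyhedron $\mathrm{B}(f)$ of a submodular function. We write $n$ for the number of nodes. Throughout, $f$ is finite on all subsets of nodes and is given by an evaluation oracle.

Algorithms for this problem have been found by taking network algorithms one at a time and rebuilding them around exchange capacities. Cunningham and Frank [4] did this for cost scaling. Frank and Tardos [11], and Fujishige, Röck, and Zimmermann [15], did it for the strongly polynomial method of Tardos. Iwata [20], and then Fleischer, Iwata, and McCormick [10], did it for capacity scaling. Each extension depends on the inner workings of the network algorithm and on the form of its objective. This suggests a general question: does *every* convex problem that can be solved on networks remain solvable under submodular constraints?

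In this paper we show that it does, using the network algorithm only as a black box. We prove two theorems.

- **Optimal values suffice (Theorem 5.5).** Let $F$ be quasiconvex, and suppose we can obtain its exact infimum over any network polytope. Then we can obtain its exact infimum over $\mathrm{B}(f)$, together with a network polytope inside $\mathrm{B}(f)$ that has this infimum. The number of calls and operations is polynomial in $n$, and the returned values are only compared with each other.
- **Prices suffice (Theorem 6.1).** If the network solver returns node prices, $O(n^{11}\log n)$ calls are enough, and no objective function is needed. This covers monotone variational inequalities that have a solution. It also covers solvers with a certified duality gap $\eta$: the final error is again $\eta$, and the bound on the number of calls does not depend on $\eta$.

The closest earlier results restrict the objective. Separable convex functions can be minimized exactly over one base polyhedron by the methods of Fujishige [13] and Groenevelt [17]. Nagano [23] solves line search in a submodular polyhedron in strongly polynomial time. Linear objectives over oracle-given polyhedra are treated in [11] and by Dadush, Végh, and Zambelli [6]. For explicitly given constraints, strongly polynomial algorithms are known for separable convex quadratic flows (Végh [29]) and for generalized flows (Dadush et al. [5]). Cui, Li, and Miao [3] give one for separable convex quadratic programs with small integer matrices.

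For general convex objectives, the ellipsoid method [18] gives approximations, in time depending on the accuracy and the data. Simplicial methods (see Bach [1]) terminate exactly, but their standard analysis bounds the number of iterations by the number of vertices. Clarkson's method [2] needs few subproblems, but samples from a weighted list of all constraints, here $2^n$ of them. No fixed linear reformulation can work, since some matroid polytopes have no extended formulation of polynomial size [26]. Convexity cannot simply be dropped either. The reduction would then apply to matroid parity, which needs exponentially many evaluations of $f$ [22].

Our algorithm works in phases. Each phase starts from an extreme base and attaches a complete directed graph, as in [10, 20], with capacities derived from the exchange capacities. That this graph approximates $\mathrm{B}(f)$ is implicit in [10, Lemma 6.3] and explicit in Devanur et al. [7]. We split each arc into layers, one for each value of the exchange capacity. In the resulting coordinates the submodular constraints are well conditioned, whatever $f$ is. The phase then either solves the problem or identifies a set that is nearly tight at every remaining candidate solution.

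Unlike [10], we cannot fix a variable or a sign at this point. Instead we charge the phase to one of the unknown exchange capacities of a solution. This count is in the spirit of the crossover events of Vavasis and Ye [28], and it bounds the number of phases by $n^3$.

The reduction uses the ellipsoid method, on numbers whose size depends only on $n$. Its exponents are large, and it does not improve the running time for linear costs.

## 2 Preliminaries on Submodular Functions

The facts in this section are known. See Fujishige [14] for background.

### 2.1 Base Polyhedra

Let $|V|=n\ge2$, and let $f:2^V\to\mathbf R$ be submodular with $f(\emptyset)=0$. Put
$$B=\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=f(V),\ \forall X\subseteq V: x(X)\le f(X)\}.$$
The *slack* of $X$ at a base $x\in B$ is $s_x(X)=f(X)-x(X)$. The function $s_x$ is nonnegative and submodular, and vanishes on $\emptyset$ and $V$.

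**Theorem 2.1 (Edmonds [8])** *For each linear order of $V$, the vector $y$ with $y(X)=f(X)$ for all initial segments $X$ is a base, called the greedy base of the order.* ■

Let $D$ be the set of all arcs $(w,v)$ with $w\ne v$. The arc $(w,v)$ *enters* $X$ if $v\in X$ and $w\notin X$. At most $n^2/4$ arcs enter any set.

**Theorem 2.2 ([21, 27])** *A submodular function can be minimized in strongly polynomial time over the sets that are entered by no arc of a given subset of $D$.* ■

### 2.2 Exchange Capacity

The *exchange capacity* of $a\in D$ at a base $x$ is
$$\sigma_x(a)=\min\{s_x(X)\mid a\text{ enters }X\}.$$
It is computed by one submodular function minimization. For $\psi\in\mathbf R^D$, the *boundary* $\partial\psi(X)$ is the flow leaving $X$ minus the flow entering $X$.

**Lemma 2.3 (cf. [7, 10])** *For $x\in B$ and $X\subseteq V$, we have $s_x(X)\le\sum_{a\text{ enters }X}\sigma_x(a)$.*

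*Proof.* We may assume $\emptyset\ne X\ne V$. Let $X_{wv}$ attain $\sigma_x(w,v)$. Then $X=\bigcup_{v\in X}\bigcap_{w\notin X}X_{wv}$. A nonnegative submodular function is subadditive under both union and intersection, which gives the bound. ■

**Lemma 2.4** *For $x,y\in B$ there is a flow $\psi$ with $0\le\psi\le\sigma_y$ and $x=y-\partial\psi$.*

*Proof.* We have $(x-y)(V)=0$ and $(x-y)(X)\le s_y(X)$ for all $X$. By Lemma 2.3, the demand $(x-y)(X)$ is therefore at most the capacity entering $X$. Gale's feasibility theorem [16] gives $\psi$. ■

## 3 The Convex Problem and Its Network Instances

A *network polytope* is a set of the form
$$N=\{y-\partial\psi\mid 0\le\psi\le u\},\qquad y\in\mathbf R^V,\quad u\in\mathbf R^D_+ .$$
It is the base polyhedron of a cut function plus a modular function, and it is passed to an oracle as the pair $(y,u)$.

A function $F:\mathbf R^V\to[-\infty,+\infty]$ is *quasiconvex* if every set $\{x\mid F(x)<\beta\}$ is convex. Write $\operatorname{val}(P)=\inf_{x\in P}F(x)$. Our problem is to compute $\operatorname{val}(B)$, given an oracle that returns $\operatorname{val}(N)$ for network polytopes $N$.

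We call a reduction *strongly polynomial* if it meets two conditions.

- The number of oracle calls, evaluations of $f$, arithmetic operations, and comparisons is polynomial in $n$.
- For rational $f$, the numbers it computes have size polynomial in $n$ and in the largest size of a value of $f$.

We assume that $B$ is not a single point. By Lemma 2.4 this means that $\sigma_y\not\equiv0$ at every base $y$. In the excluded case $B$ is itself a network polytope.

We need two standard tools. The first is an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum [24]. We include a proof to show that the real data enter only through rounding in a bounded range.

**Lemma 3.1** *Let $Z=[0,M]^d$ with $M$ a positive integer, and let $0<\tau\le1/2$ be rational. There is a deterministic procedure that proposes points $z_1,\dots,z_T\in Z$, where $T=O(d^2\log(dM/\tau))$, and receives after each $z_t$ an arbitrary vector $g_t\in[-1,1]^d$. It then outputs convex multipliers $\lambda_t$, at most $d+2$ of them nonzero, such that*
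$$\sum_t\lambda_t\,g_t\cdot(z_t-z)\le\tau\qquad\text{for all }z\in Z. \tag{1}$$
*The number of operations and the sizes of the $z_t$ are polynomial in $d$ and the sizes of $M$ and $\tau$.*

*Proof.* By binary search, round each entry of $g_t$ toward zero to a multiple of $\tau/(2dM)$, obtaining $\tilde g_t$. This changes $g_t\cdot(z_t-z)$ by at most $\tau/2$ on $Z$. If $\tilde g_t=0$, stop with $\lambda_t=1$.

Run the finite precision central-cut ellipsoid method [18, Theorem 3.2.1] from a ball containing $Z$, or bisection if $d=1$. If the center lies outside $Z$, cut along a violated bound. Otherwise propose the center as $z_t$ and keep the halfspace $\tilde g_t\cdot z\le\tilde g_t\cdot z_t$. Within the stated number of steps the volume falls below $(\tau/2d)^d$.

Suppose some $z\in Z$ had $\tilde g_t\cdot(z_t-z)>\tau/2$ for all $t$. Then every point of $Z$ within $\ell_\infty$-distance $\tau/2d$ of $z$ would satisfy all cuts. These points have volume at least $(\tau/2d)^d$, a contradiction.

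By linear programming duality, there are convex multipliers with $\sum_t\lambda_t\tilde g_t\cdot(z_t-z)\le\tau/2$ on $Z$. They are found from a linear program of polynomial encoding length. Carathéodory's theorem, applied to the points $(\tilde g_t,\tilde g_t\cdot z_t)\in\mathbf R^{d+1}$, reduces their support to $d+2$. ■

The second tool turns membership into separation. Balls are Euclidean.

**Theorem 3.2 ([18, Theorems 4.3.2 and 4.4.4])** *Let $C\subseteq\mathbf R^d$ be compact and convex. Suppose we are given a rational ball inside $C$, a rational ball containing $C$, and an oracle that for rational $w$ correctly asserts either $w\in C$ or $w\notin\operatorname{int}C$. Given rational $z$ and $\eta>0$, a deterministic oracle-polynomial time algorithm either asserts that $z$ is within distance $\eta$ of $C$, or finds $g$ with $\|g\|_\infty=1$ such that $g\cdot w\le g\cdot z+\eta$ whenever the ball of radius $\eta$ about $w$ lies in $C$.* ■

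## 4 The Layered Exchange Network

This section constructs the coordinates used within one phase. Fix a base $y$, and call $X$ *loose* if $s_y(X)>0$.

Lemma 2.4 suggests measuring the flow on $a$ in units of $\sigma_y(a)$. This works for arcs entering a loose set $X$, since their capacities are at most $s_y(X)$. An arc leaving $X$, however, may have arbitrarily larger capacity, and a tiny fraction of it may decide whether the constraint for $X$ holds. We therefore measure each flow at every relevant scale.

Let $\Theta$ be the set of positive values of $\sigma_y$, and put
$$I=\{(a,\theta)\in D\times\Theta\mid\theta\le\sigma_y(a)\},\qquad d=|I|,\qquad Z=[0,n^2]^I .$$
We call $(a,\theta)$ a *layer* of $a$. Since $d\le n^2(n-1)^2$, we have $d+2\le n^4$. For $z\in Z$ and $\theta\in\Theta$, define
$$\psi^\theta_z(a)=\sum_{\theta'\le\theta,\ (a,\theta')\in I}\theta'\,z(a,\theta'),\qquad\psi_z=\psi_z^{\max\Theta},\qquad x_z=y-\partial\psi_z .$$

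For a nonempty box $Q\subseteq Z$, let $N(Q)=\{x_z\mid z\in Q\}$. As $z$ ranges over $Q$, the values $\psi_z(a)$ range independently over intervals, so $N(Q)$ is a network polytope. We write $Q(z,r)=\{z'\in Z\mid\|z'-z\|_\infty\le r\}$.

For a loose set $X$, let $\theta_X$ be the largest exchange capacity of an arc entering $X$. Lemma 2.3 and the definition of $\sigma_y$ give $0<\theta_X\le s_y(X)$. Define $g_X\in\mathbf R^I$ by
$$g_X\cdot z=-\partial\psi_z^{\theta_X}(X)\,/\,s_y(X).$$
Each entry of $g_X$ is zero or $\pm\theta/s_y(X)$ with $\theta\le\theta_X$. Hence $\|g_X\|_\infty\le1$.

An arc entering $X$ has no layer above $\theta_X$, so higher layers can only add outflow. Thus for $z\in Z$,
$$-\partial\psi^\theta_z(X)\le s_y(X)\,(g_X\cdot z)\qquad\text{for all }\theta\ge\theta_X. \tag{2}$$

**Lemma 4.1** *If $z\in Z$ and $g_X\cdot z\le1$ for every loose $X$, then $x_z\in B$.*

*Proof.* For loose $X$, (2) gives $x_z(X)\le y(X)+s_y(X)=f(X)$. If $X$ is not loose, the arcs entering it have no layers, so $x_z(X)\le y(X)=f(X)$. Finally, $x_z(V)=f(V)$. ■

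**Lemma 4.2** *For each $x\in B$ there is a $z\in Z$ with $x_z=x$ such that, for every loose $X$,*
$$g_X\cdot z\le1-\min\{1,\ s_x(X)/s_y(X)\}. \tag{3}$$
*In particular, $B\subseteq N(Z)$.*

*Proof.* Take $\psi$ from Lemma 2.4. Fill the layers of each arc in increasing order so that $\psi_z^\theta(a)=\min\{\psi(a),n^2\theta\}$. Layer $(a,\theta)$ receives between $0$ and $n^2\theta$ units, so $z\in Z$. Since $\psi(a)\le\sigma_y(a)$, all of $\psi(a)$ has been placed by the top layer of $a$. Thus $x_z=x$.

Let $X$ be loose and $\theta=\theta_X$. Each arc entering $X$ has $\psi^\theta_z(a)=\psi(a)\le\theta$, so the inflow is at most $n^2\theta/4$. If some arc leaving $X$ has $\psi(a)>n^2\theta$, the outflow of $\psi_z^\theta$ is at least $n^2\theta$, and $g_X\cdot z\le0$. Otherwise $\psi_z^\theta$ agrees with $\psi$ on all arcs crossing $X$, and
$$g_X\cdot z=(x-y)(X)/s_y(X)=1-s_x(X)/s_y(X).$$
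Both cases give (3). ■

**Lemma 4.3** *Given $z\in Z$ and $0<\varepsilon<1$, at most $n^2$ submodular function minimizations either find a loose $X$ with $g_X\cdot z>1-\varepsilon$ or show that none exists.*

*Proof.* For each $\theta\in\Theta$, minimize $(1-\varepsilon)s_y(X)+\partial\psi_z^\theta(X)$ over the sets entered by no arc with $\sigma_y(a)>\theta$. A set of the required kind has negative value for $\theta=\theta_X$.

Conversely, suppose $X$ has negative value for some $\theta$. Then an arc entering $X$ carries flow, so $X$ is loose. Also $\theta_X\le\theta$, and (2) gives $g_X\cdot z>1-\varepsilon$. ■

## 5 A Strongly Polynomial Reduction

### 5.1 Algorithm Overview

Set $\varepsilon=1/(2n^7)$ and $\delta=\varepsilon/n^4$. These parameters never change.

All access to the network oracle is confined to a subroutine PROBE, which we implement in Sections 5.4 and 6. It receives the current base $y$ and a point $z\in Z$ with $N(Q(z,\delta))\subseteq B$. It either halts the whole algorithm or returns a vector $g\in[-1,1]^I$. A base $x^*$ *survives* a call that returns $g$ if
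$$g\cdot(z-z')\ge\delta/4\qquad\text{for every }z'\in Z\text{ with }x_{z'}=x^*. \tag{4}$$
A *survivor* is a base that survives all such calls in the run.

When minimizing $F$, we will arrange that any base better than the best value found is a survivor. The task of the main algorithm is therefore to leave no survivor.

Algorithm REDUCE is shown in Figure 1. It keeps a list of pairs $(L,\gamma)$, each recording that every survivor has slack at most $\gamma$ on $L$. A phase builds a greedy base that gives priority to the sets with the smallest bounds. It then calls LOCALIZE, shown in Figure 2, to extend the list.

```
REDUCE(f)

list := empty
repeat n^3 times
    sort the pairs (L, γ) of the list by nondecreasing γ
    order V lexicographically: v precedes w if the first listed set
        containing exactly one of them contains v; break ties arbitrarily
    y := greedy base of this order
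    L := LOCALIZE(y)
    if L = none then stop
    append (L, s_y(L)/n^3) to the list
```
Figure 1: The main algorithm.

```
LOCALIZE(y)

compute σ_y and the layered network
run the procedure of Lemma 3.1 on Z with τ = δ/8,
answering each proposed point z_t as follows:
    if some loose X has g_X · z_t > 1 − ε
        then X_t := X, g_t := g_X            [ set step ]
        else g_t := PROBE(y, z_t)            [ probe step ]
if no set step has λ_t > 0 then return none
return X_t for a set step with the largest λ_t
```
Figure 2: Subroutine to find a nearly tight set.

The calls to PROBE meet its requirement. In a probe step, every $z'\in Q(z_t,\delta)$ satisfies $g_X\cdot z'\le1-\varepsilon+d\delta\le1$ for all loose $X$. Lemma 4.1 then gives $N(Q(z_t,\delta))\subseteq B$.

### 5.2 Finding a Nearly Tight Set

**Lemma 5.1** *Suppose that $x^*$ is a survivor and that* LOCALIZE$(y)$ *is not halted by* PROBE. *Then it returns a loose set $L$ with $s_{x^*}(L)<s_y(L)/n^3$.*

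*Proof.* Let $z^*$ represent $x^*$ as in Lemma 4.2. In a probe step, (4) gives $g_t\cdot(z_t-z^*)\ge\delta/4$. In a set step, put $r_t=\min\{1,s_{x^*}(X_t)/s_y(X_t)\}$. Then (3) gives $g_t\cdot(z_t-z^*)\ge r_t-\varepsilon$.

Let $\Lambda$ be the total multiplier of the set steps. Inequality (1) at $z^*$ yields
$$(1-\Lambda)\frac\delta4+\sum_{\text{set steps}}\lambda_t(r_t-\varepsilon)\le\frac\delta8 .$$
Rearranging,
$$\frac\delta8+\sum_{\text{set steps}}\lambda_tr_t\le\Lambda\Big(\varepsilon+\frac\delta4\Big)\le2\varepsilon\Lambda .$$
All $r_t$ are nonnegative, so $\Lambda>0$ and a set $X_t$ is returned. Its multiplier is at least $\Lambda/(d+2)\ge\Lambda/n^4$. Hence $r_t<2\varepsilon n^4=1/n^3$. As this is less than one, $r_t$ equals the ratio of the two slacks. ■

### 5.3 A Proximity Lemma

Lemma 5.1 gains only a polynomial factor per phase, while the ratios between values of $f$ are unbounded. We now show that the choice of greedy base skips every scale at which a survivor has no exchange capacity.

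For $\alpha\in[0,+\infty]$, let $\Pi(\alpha)$ be the partition of $V$ in which two nodes share a block if no listed set with bound less than $\alpha$ separates them. For a survivor $x^*$, put
$$\Sigma=\{\sigma_{x^*}(a)\mid a\in D\}\cup\{+\infty\}.$$
This set is used only in the analysis.

**Lemma 5.2 (Proximity)** *Let $x^*$ be a survivor, and suppose a phase appends $(L,\gamma)$. Let $\alpha$ be the least element of $\Sigma$ greater than $\gamma$. Then appending $(L,\gamma)$ strictly refines $\Pi(\alpha)$.*

*Proof.* Let $y$ be the base of this phase, so that $s_y(L)=n^3\gamma>0$. Since $\gamma<\alpha$, it suffices to show that $L$ is not a union of blocks of the old partition $\Pi(\alpha)$.

The old sets with bound less than $\alpha$ form a prefix of the sorted list. Hence the blocks are intervals of the order defining $y$. Write them as $C_i\setminus C_{i-1}$, where $\emptyset=C_0\subset\dots\subset C_k=V$ are initial segments.

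Let $a=(w,v)$ enter $C_i$. Then $v$ precedes $w$ and lies in a different block. By the definition of the order, $a$ enters some listed set $L'$ with bound $\gamma'<\alpha$. Lemma 5.1, applied to the phase that produced $L'$, gives
$$\sigma_{x^*}(a)\le s_{x^*}(L')\le\gamma'<\alpha .$$
No element of $\Sigma$ lies strictly between $\gamma$ and $\alpha$, so in fact $\sigma_{x^*}(a)\le\gamma$. Lemma 2.3 now gives $s_{x^*}(C_i)\le n^2\gamma/4$ for every $i$.

Since $y(C_i)=f(C_i)$, each block satisfies
$$(x^*-y)(C_i\setminus C_{i-1})=s_{x^*}(C_{i-1})-s_{x^*}(C_i)\le n^2\gamma/4 .$$
If $L$ were a union of blocks, Lemma 5.1 would give
$$s_y(L)=s_{x^*}(L)+(x^*-y)(L)\le\gamma+n^3\gamma/4<n^3\gamma ,$$
a contradiction. ■

**Theorem 5.3** *Algorithm* REDUCE *calls* PROBE $O(n^{11}\log n)$ *times. Outside these calls it uses a number of operations and evaluations of $f$ that is polynomial in $n$. Unless* PROBE *halts it, there is no survivor.*

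*Proof.* There are at most $n^3$ phases, each with $O(d^2\log n)=O(n^8\log n)$ steps. Theorem 2.2 and Lemmas 3.1 and 4.3 bound the remaining work.

Suppose that PROBE never halts and that $x^*$ is a survivor. By Lemma 5.1, all $n^3$ phases append a pair. No partition ever becomes coarser, so by Lemma 5.2 each phase increases $\sum_{\alpha\in\Sigma}|\Pi(\alpha)|$. Each term lies between $1$ and $n$. The sum can therefore increase at most $(n-1)(n^2-n+1)<n^3$ times, a contradiction. ■

### 5.4 Probing with Optimal Values

We now implement PROBE for a quasiconvex $F$. We maintain a network polytope $N^\circ\subseteq B$ and its value $\beta=\operatorname{val}(N^\circ)$. Initially $N^\circ$ consists of one greedy base.

On input $(y,z)$, query the value of $N(Q(z,\delta))$, and update $N^\circ$ and $\beta$ if this value is smaller than $\beta$. With the updated $\beta$, put
$$K=\{z'\in Z\mid F(x_{z'})<\beta\}.$$
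The set $K$ is convex and disjoint from $Q(z,\delta)$. A nonempty box $Q\subseteq Z$ meets $K$ exactly when $\operatorname{val}(N(Q))<\beta$, which takes one oracle call to test. Test the box $Z$, and halt if $K$ is empty. Otherwise return the vector given by the next lemma.

**Lemma 5.4** *If $K\ne\emptyset$, we can find $g\in[-1,1]^I$ with $g\cdot(z-z')\ge\delta/4$ for all $z'\in K$. The time, the number of box tests, and the sizes of the corners of the tested boxes are polynomial in $n$.*

*Proof.* Let $C^\circ=K+[-\delta/2,\delta/2]^I$, and let $C$ be its closure. A point $w$ lies in $C^\circ$ exactly when $Q(w,\delta/2)$ meets $K$. By convexity, $\operatorname{int}C\subseteq C^\circ$. So one box test implements the oracle of Theorem 3.2.

To find a ball inside $C$, start from $Z$ and repeatedly halve one side, keeping a half that meets $K$. After $O(d\log n)$ tests all sides are at most $\delta/2$. The center of the final box is within $\ell_\infty$-distance $\delta/4$ of a point of $K$, so the ball of radius $\delta/4$ about it lies in $C$. Also, $C$ lies in the ball of radius $d(n^2+1)$ about the origin.

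Apply Theorem 3.2 to $z$ with $\eta=\delta/8$. Since $K$ misses $Q(z,\delta)$, the distance from $z$ to $C$ is at least $\delta/2$. Hence a vector $g$ with $\|g\|_\infty=1$ is returned.

For $z'\in K$, the ball of radius $\delta/8$ about $z'+(3\delta/8)g$ lies in $C$. Therefore
$$g\cdot z'+\tfrac{3\delta}{8}\|g\|_2^2\le g\cdot z+\tfrac\delta8 .$$
As $\|g\|_2\ge1$, the inequality of the lemma follows. All inputs to Theorem 3.2 have size polynomial in $n$, which gives the complexity bounds. ■

We can now prove our main result.

**Theorem 5.5** *Let $f:2^V\to\mathbf R$ be submodular and given by an evaluation oracle. Let $F$ be quasiconvex and given by an oracle for its exact infimum over network polytopes. A deterministic strongly polynomial reduction finds a network polytope $N^\circ\subseteq\mathrm B(f)$ with*
$$\inf_{x\in N^\circ}F(x)=\inf_{x\in\mathrm B(f)}F(x).$$
*It uses the returned infima only in comparisons with each other. In particular, every minimizer of $F$ over $N^\circ$ minimizes $F$ over $\mathrm B(f)$.*

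*Proof.* Run REDUCE with the above PROBE, and let $\beta$ be the final value. Suppose a base $x^*$ has $F(x^*)<\beta$.

The maintained value never increases, so in every call all points of $Z$ representing $x^*$ lie in $K$. Such a point exists by Lemma 4.2, so PROBE never halts. By Lemma 5.4, $x^*$ is a survivor, contradicting Theorem 5.3. Thus $\operatorname{val}(B)\ge\beta=\operatorname{val}(N^\circ)$. Equality holds because $N^\circ\subseteq B$.

Theorem 5.3 and Lemma 5.4 bound the number of operations. It remains to bound the size of the numbers. Each coordinate of $y$ is a difference of two values of $f$. Each exchange capacity has the form $f(X)-y(X)$, and each listed bound is such a number divided by $n^3$. The corners of all boxes have size polynomial in $n$. Hence the vectors $g_X$, the data of each queried network, and the functions minimized in Lemma 4.3 have size polynomial in $n$ and the largest size of a value of $f$. ■

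## 6 Probing with Prices

This section gives a second implementation of PROBE, for solvers that return node prices. For a polytope $P$, let $H_P(p)=\max_{x\in P}p\cdot x$. Then $H_B$ is the Lovász extension of $f$, and a network polytope with data $(y,u)$ has
$$H_N(p)=p\cdot y+\sum_{(w,v)\in D}u(w,v)\max\{0,\,p(v)-p(w)\}. \tag{5}$$

**Theorem 6.1** *Suppose an oracle answers each network polytope $N\subseteq B$ with an arbitrary vector $p\in\mathbf R^V$. Using $O(n^{11}\log n)$ calls, and a number of other operations and evaluations of $f$ that is polynomial in $n$, a deterministic algorithm either*

⟨a⟩ *stops at an answer with $H_N(p)=H_B(p)$, or*

⟨b⟩ *correctly concludes that no base $x^*$ satisfies $p\cdot x^*\ge H_N(p)$ for all the answers.*

*For rational $f$, the queried networks have polynomial size, regardless of the answers.*

*Proof.* On input $(y,z)$, PROBE queries $N=N(Q(z,\delta))$ and receives $p$. For a layer $i=((w,v),\theta)$ put $q_i=\theta\,(p(v)-p(w))$, so that $p\cdot x_{z'}=p\cdot y+q\cdot z'$. Define
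$$\tilde q_i=\begin{cases}q_i&\text{if }q_i>0\text{ and }z_i+\delta<n^2,\text{ or if }q_i<0\text{ and }z_i-\delta>0,\\0&\text{otherwise.}\end{cases}$$

If $\tilde q_i\neq0$, the maximum of $q_iz'_i$ over $Q(z,\delta)$ is $q_iz_i+\delta|q_i|$. If $\tilde q_i=0$, it equals the maximum over all of $Z$. Summing over $i$, every $z'\in Z$ satisfies
$$p\cdot x_{z'}-H_N(p)\le\tilde q\cdot(z'-z)-\delta\|\tilde q\|_1. \tag{6}$$

If $\tilde q=0$, then (6) and $N\subseteq B\subseteq N(Z)$ give ⟨a⟩, and PROBE halts. Otherwise it returns $g=-\tilde q/\|\tilde q\|_1$. By (6), every base $x^*$ with $p\cdot x^*\ge H_N(p)$ survives this call. If PROBE never halts, Theorem 5.3 gives ⟨b⟩. The size bound follows as in Theorem 5.5. ■

Let $\Gamma$ be a set of pairs $(x,p)$, such as the graph of a demand correspondence. An *equilibrium on $P$* is a pair $(x,p)\in\Gamma$ with $x\in P$ and $p\cdot x=H_P(p)$. We call $\Gamma$ *monotone* if $(p-p')\cdot(x-x')\le0$ for any two of its pairs.

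**Corollary 6.2** *Let $\Gamma$ be monotone and have an equilibrium on $B$. If a solver returns an equilibrium on each network polytope $N\subseteq B$, then $O(n^{11}\log n)$ calls produce an exact equilibrium on $B$.*

*Proof.* Let $(x^*,p^*)$ be an equilibrium on $B$. Each answer $(x,p)$ has $x\in B$, so
$$p\cdot(x^*-x)\ge p^*\cdot(x^*-x)\ge0 .$$
Thus $p\cdot x^*\ge H_N(p)$ for all answers, which excludes ⟨b⟩. The answer in ⟨a⟩ is an equilibrium on $B$. ■

When $\Gamma$ is the graph of a continuous map on $B$, all the required equilibria exist [19]. This includes continuously differentiable convex–concave saddle point problems on a product of two base polyhedra, which is again a base polyhedron.

For another case, let $G$ be a proper convex function, and let $\Gamma$ consist of the pairs in which $-x$ is a subgradient of $G$ at $p$. The equilibrium prices on $P$ are then the minimizers of $G+H_P$, and our algorithm reads only these prices. So, provided the minima are attained, a problem penalized by a Lovász extension is solved exactly by $O(n^{11}\log n)$ problems with the graph penalty (5).

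**Corollary 6.3** *Let $F:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ and $\eta\ge0$. Suppose that for each network polytope $N\subseteq B$ a solver returns one of the following:*

- *a point $x\in N$, its finite value $F(x)$, and prices $p$ with*
$$F(x)-\eta\le\inf_{x'}\{F(x')+p\cdot x'\}-H_N(p);$$
- *prices $p$ with $p\cdot x'>H_N(p)$ whenever $F(x')<+\infty$.*

*Then $O(n^{11}\log n)$ calls either give a base of value at most $\operatorname{val}(B)+\eta$ or show that $F\equiv+\infty$ on $B$.*

*Proof.* Let $\beta$ be the least value returned, or $+\infty$ if none is. Suppose a base $x^*$ has $F(x^*)<\beta-\eta$. Both kinds of answer then give $p\cdot x^*>H_N(p)$. This excludes both outcomes of Theorem 6.1. ■

## 7 Flows and Semidefinite Constraints

Applications usually have variables other than $x$. The following form of Theorem 5.5 accommodates them.

**Corollary 7.1** *Let $\Xi$ be a convex set, $c:\Xi\to\mathbf R$ a quasiconvex function, and $M$ an affine map into $\mathbf R^V$. Computing*
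$$\inf\{c(\xi)\mid\xi\in\Xi,\ M\xi\in\mathrm B(f)\}$$
*reduces in strongly polynomial time to computing exact values of the form*
$$\inf\{c(\xi)\mid\xi\in\Xi,\ M\xi+\partial\psi=y,\ 0\le\psi\le u\}. \tag{7}$$
*The reduction outputs one instance of* (7) *that has the same value and whose feasible $\xi$ are all feasible for the original problem.*

*Proof.* Put $F(x)=\inf\{c(\xi)\mid\xi\in\Xi,\ M\xi=x\}$. The set $\{F<\beta\}$ is the image under $M$ of the convex set $\{\xi\in\Xi\mid c(\xi)<\beta\}$, so $F$ is quasiconvex. The value (7) is the infimum of $F$ over the network polytope with data $(y,u)$. Apply Theorem 5.5. ■

Several constraints $M_i\xi\in\mathrm B(f_i)$ are covered by taking the direct sum of the $f_i$. If $M\xi$ is confined to a known bounded box, $f$ may also be defined only on a distributive lattice, as in [10]. A nonempty intersection of its base polyhedron with the box is the base polyhedron of a finite submodular function, which is evaluated by one submodular function minimization [12, 14].

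When $\xi$ is a flow and $M\xi$ is its boundary, (7) is a flow problem with fixed supplies on the original network plus $n(n-1)$ capacitated arcs of zero cost. The original arcs may have gains, nonseparable convex costs, or joint convex constraints. Consider any class of convex flow problems that allows arbitrary supplies and is closed under adding such zero-cost arcs. If the class is solvable in strongly polynomial time, it remains so when the fixed supplies are replaced by $\mathrm B(f)$. The algorithms of [5] and [29] are two examples to which this applies without modification.

Finally, let $\Xi$ be defined by a linear matrix inequality, and let $c=0$. Exact feasibility is not settled here by polynomially many bits of accuracy, and ordinary Lagrange multipliers may fail to exist [25]. Corollary 7.1 requires neither, and (7) is again a semidefinite feasibility problem.

**Corollary 7.2** *Let $A_0,\dots,A_k$ be symmetric matrices and $M$ an affine map. Deciding whether some $\xi$ satisfies $A_0+\sum_j\xi_jA_j\succeq0$ and $M\xi\in\mathrm B(f)$ reduces in strongly polynomial time to exact semidefinite feasibility. The number of instances is polynomial in $n$, and each has $n(n-1)$ additional variables and $O(n^2)$ additional linear constraints.* ■
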